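# The Least Ground Loss of Hopping on Rate-Independent Terrain and the Price of Not Knowing the Ground

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spring-legged robots on deformable terrain appear to face a tradeoff among efficiency, agility, and robustness. We ask how much of this tradeoff is imposed by mechanics. Our model is a vertical two-mass hopper with a lossless actuator, finite stroke, limited pulling force, and ideal sensing, on plastic ground whose yield force depends only on depth. For every nondecreasing yield curve, we determine exactly which hops are possible, and hence the least energy that any controller can lose to the ground. We then give one feedback controller that uses no terrain model. It exceeds the least loss by at most the kinetic energy of the foot, and it misses the commanded height by at most a braking distance of the foot, provided the commanded hop is feasible and at least that high. As the foot mass tends to zero, no terrain-blind controller improves the leading term of either worst-case bound for steady hopping. For a massless foot both bounds vanish, so the controller performs every feasible hop exactly and at the least possible loss. For hops that hold or gain height, this massless-foot result extends to arbitrary continuous yield curves, including crusts. It also extends to planar point-mass running at a fixed apex height, assuming no slip, unrestricted horizontal reach, and an explicit condition on leg length and sinkage.

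## I. Introduction

A robot that hops on sand or snow pays for every footprint. The ground must be compressed until it can bear the push that launches the next hop, and the work of compressing it is never returned. The strength of the ground is rarely known before the foot arrives, and it may change at the next foothold.

Lynch et al. [1] studied this problem for a spring-legged monopod with a three-parameter energy injection controller. In that family, the most efficient gaits converge slowly, fast convergence costs energy, and some stable gaits have basins of attraction interrupted by bands of failure. Their results raise a question that no single family of controllers can settle: what is the best that any controller can do, and how much of it is possible without knowing the terrain? In this paper, we answer this question for a stroke-limited version of their robot on rate-independent ground that hardens with depth.

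### A. Background

Let $E$ and $E'$ be the mechanical energies of the robot at two successive apexes. With a lossless actuator, the net energy injected between them is

$$E_{\rm inj}=E'-E+W(d),\tag{1}$$

where $W(d)$ is the work needed to make a crater of depth $d$. An efficient hop therefore leaves a shallow crater.

A shallow crater supports only a small force, and a small force must act over a long distance to stop and relaunch the body. The least loss is thus set by the stroke of the leg. Foot mass adds a second constraint, because a moving foot cannot be stopped at once. A robot that knows the ground can begin braking before its foot reaches the right depth. A robot that must feel for that depth brakes late.

### B. Related Work

*1) Hopping on Granular Media:* To first order, granular media resist intrusion with a force proportional to depth [3]. Drag and added mass contribute during fast intrusion [4], [8].

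The closest work to ours, besides [1], is the soft-landing study of Lynch, Lynch, and Umbanhowar [2]. They minimize penetration into known linear ground under force and stroke limits, starting from impact with a half-extended leg. They obtain a bang-bang structure from the maximum principle, compute a single switch numerically, and observe that the result is brittle. The idea of pulling the foot to rest and then stopping the body with a constant force appears there. We treat the whole apex-to-apex hop on a general yield curve and prove global optimality.

Other approaches optimize jumps numerically with a terrain model [5], learn that model over repeated jumps [6], or estimate it during a hop [8]. Roberts and Koditschek save energy without a terrain model by damping the intrusion of the foot [7]. To our knowledge, none of these works bounds the loss over all controllers or bounds the cost of not knowing the ground.

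*2) Stroke-Limited Impact:* On a rigid base, a constant force minimizes the peak force needed to stop a mass within a given stroke [9], [10]. Self-adaptive shock absorbers compute this force from the current speed and the remaining stroke [11]. We use both ideas. On yielding ground, the available force depends in addition on how far the robot has already driven its foot.

*3) Deadbeat and Adaptive Locomotion:* Raibert separated the control of hopping height from the control of speed [12]. Spring-mass runners can reject unknown changes in the height of rigid ground in one step [13], [14], and online learning gives sublinear regret for model predictive control of legged robots [15]. Our guarantees concern unknown ground strength and hold on each individual hop. Our running controller uses the growing mode of the inverted pendulum, familiar from capture-point control [16].

### C. Statement of Contributions

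We make three contributions, all for rate-independent ground, a lossless actuator, and ideal sensing.

1. We determine exactly which hops a two-mass robot with stroke and pull limits can perform on any hardening ground (Theorem 1). On linear ground, we obtain a sharp efficiency ceiling for all single-foot robots of a given stroke (Corollary 1).
2. We construct a terrain-blind controller whose excess loss on hardening ground is at most the kinetic energy of the foot, with a corresponding bound on height error. The guarantee covers every feasible target that is at least as large as that error bound (Theorem 2). For steady hopping, both bounds are asymptotically the best possible as the foot mass tends to zero (Theorem 3).
3. For a massless foot, we show that least loss, one-hop convergence, and the largest set of feasible hops are achieved together on hardening ground (Corollary 2). We remove the hardening assumption for hops that do not lose height (Theorem 4). We extend the result to an idealized planar runner under an explicit condition on leg length and sinkage (Theorem 5).

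## II. Modeling

We choose units in which the total mass and the gravitational acceleration equal one, so that heights and energies coincide. Depths are measured downward from the undisturbed surface.

### A. Terrain Model

**Definition 1 (Yield Curve).** A *yield curve* is a continuous function $F:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$. It is *hardening* if it is nondecreasing and exceeds 1 somewhere. We write $W(x)=\int_0^xF$.

Let $x(t)$ be the foot depth, and let $r(t)=\max\{0,\max_{t'\le t}x(t')\}$ be the depth of the crater made so far. For almost every $t$, the upward ground reaction force $f$ satisfies

$$\begin{cases}f=0,&\text{if }x<r\ \text{(flight)},\\ f=F(x),&\text{if }x=r,\ \dot x>0\ \text{(yielding stance)},\\ 0\le f\le F(x),&\text{otherwise (static stance)}.\end{cases}\tag{2}$$

Since $f\dot x=F(r)\dot r$ almost everywhere, a crater of final depth $d$ absorbs the energy $W(d)$. We call this the *loss*. Each hop begins on fresh ground, whose yield curve may differ from the previous one.

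*Remark.* The unidirectional spring of [1] is the *linear ground* $F(x)=\max(x,0)$, with length measured in units of robot weight divided by ground stiffness.

### B. Robot Model

Let $h$ be the depth of the center of mass (COM), offset so that $h=x$ at full leg extension. With $s=h-x$ denoting compression,

$$\ddot h=1-f,\qquad 0\le s\le L.\tag{3}$$

We call $L>0$ the *stroke* and write $K=\dot h^2/2$. A *single-foot robot* is any mechanism that obeys (2) and (3), with $x$ Lipschitz. It may have any number of links, springs, and motors, and it may move horizontally.

The *two-mass robot* is the single-foot robot that also obeys

$$\nu\ddot x=p-f,\qquad p\ge -Q.\tag{4}$$

Here $\nu\in[0,1)$ is the fraction of the mass in the foot. The control $p$, called the *load*, is the actuator force plus the weight of the foot. It is bounded and measurable, and $Q>0$ limits how hard the leg can pull. If $\nu>0$, then $\dot x$ is Lipschitz. If $\nu=0$, then $p=f$ and $\dot x$ may jump.

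This is the robot of [1] with two limits added. For a foot-to-body mass ratio $\mu$, we have $\nu=\mu/(1+\mu)$, and $L$ is $1-\nu$ times the travel of the actuator.

**Definition 2 (Hop).** Let $E,E'\ge0$. A *hop from $E$ to $E'$* is a motion on an interval $[0,T]$, $T>0$, with $h(0)=-E$, $h(T)=-E'$, and $\dot h(0)=\dot h(T)=0$. For the two-mass robot we also require $s=0$ at both ends, and $\dot s=0$ there if $\nu>0$. The *crater depth* is $d=r(T)$.

Repeated contact with the same crater is allowed, so our bounds cover stutter jumps.

### C. Controllers

**Definition 3 (Terrain-Blind Controller).** Given $E$ and a target $E^*$, a controller assigns a motion to each yield curve. The motion may fail to be a hop. The controller is *terrain-blind* if, whenever $F=G$ on $(-\infty,H]$ and the motion on $F$ has $x\le H$ during $[0,t]$, the motions on $F$ and $G$ agree during $[0,t]$.

This includes every causal feedback of positions, velocities, and forces that has unique closed-loop solutions. In particular, it includes controllers that estimate the terrain during the hop.

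We build all our controllers from a few maneuvers.

*1) Fall:* Hold $s\equiv0$, which takes the load $p=\nu+(1-\nu)f\ge0$. In a fall from the apex $E$, the kinetic energy at depth $x$ is

$$R(x)=E+x-W(x).\tag{5}$$

On hardening ground, $R$ is concave and is positive exactly on an interval $(-E,d_R)$, with $F(d_R)>1$. An uninterrupted fall stops at $d_R$. We write $\hat K=\max R$, so $\nu\hat K$ is the peak kinetic energy of the foot in such a fall. On linear ground, $\hat K=E+\frac12$.

*2) Brake:* Apply $p=-Q$ until the foot stops. This is instantaneous if $\nu=0$. If braking begins at depth $a$ with foot speed $w$, it ends at the depth $d$ given by

$$W(d)-W(a)+Q(d-a)=\tfrac12\nu w^2.\tag{6}$$

For $\nu>0$, we have $\ddot s=1-f+(Q+f)/\nu>0$ during braking.

*3) Crouch:* With the foot at rest on ground that bears a load $P>1$, bring the COM to rest at $s=L$. If the COM is descending and $K\le(P-1)(L-s)$, use the constant load $1+K/(L-s)$. If it is not descending and $K\le s$, first unload the foot until $\dot h\ge0$ and $K=(P-1)(L-s)$, and then use the load $P$.

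*4) Push:* From rest at $s=L$ and $x=d$, apply a constant load $P\in(1,F(d)]$ until $s=\nu K/(Q+\nu)$. If $\nu>0$, then pull with $p=-Q$. The foot lifts off and $\ddot s=(Q+\nu)/\nu$, so $s$ and $\dot s$ vanish together while the COM is still rising. Hold $s=0$ until the apex. At liftoff, $K=(P-1)(L-s)$ and $E'=K-s-d$. Hence

$$E'=\beta(P)-d,\qquad \beta(P)=\frac{LQ(P-1)}{Q+\nu P}.\tag{7}$$

The function $\beta$ is increasing, and $\beta(P)\le L(P-1)$ for $P\ge1$, with equality if $\nu=0$.

*5) Tamp:* This maneuver deepens the crater on hardening ground. Let $j=\min\{\sqrt{L/8},\sqrt{2\hat K}\}$. From rest at $s=L$ with $F(x)>1$, drive the foot with $\ddot x=1$ until $\int f\,dt=j$. Then brake and crouch.

**Lemma 1.** *A tamp is feasible, even if its driving phase is cut short, and $\dot x^2/2\le\hat K$ throughout. Finitely many tamps carry the foot past any given depth.*

The proof is in Appendix A.

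## III. Hopping on Known Terrain

We first derive limits that hold for every single-foot robot. We then sharpen them to necessary and sufficient conditions for the two-mass robot.

### A. Limits for Every Single-Foot Robot

**Proposition 1.** *On any yield curve, every hop of a single-foot robot satisfies*

$$E'\le L\Big(\max_{[0,d]}F-1\Big)-d.\tag{8}$$

*On hardening ground, it also satisfies*

$$R(d)\le L\,(F(d)-1).\tag{9}$$

*Proof.* We have $d>0$, since otherwise $f\equiv0$ and $\dot h(T)>0$. Let $t_1$ be the last time at which $x=d$, and let $K_1,s_1$ be the values of $K,s$ then. After $t_1$ we have $f=0$. Thus $\dot h(t_1)=t_1-T<0$ and $E'=K_1-s_1-d$.

At the last zero of $\dot h$ before $t_1$, we have $h\le d+L$. From there the COM rises to $d+s_1$ under a force of at most $M=\max_{[0,d]}F$. Therefore $M>1$ and

$$K_1\le(M-1)(L-s_1),\tag{10}$$

which gives (8).

On hardening ground, $f\le F(\min(h,d))$. The COM therefore begins by descending, and it first stops at some $h_2\in(-E,d+L]$. During this descent,

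$$K\ge N(h):=E+h-\int_0^hF(\min(z,d))\,dz.$$

The function $N$ is concave, with $N(-E)=0$ and $N(h_2)\le0$. Hence $N(d+L)\le0$, which is (9). ∎

**Corollary 1.** *On linear ground, a single-foot robot can hop only if $L>1$. For a steady gait of height $E>0$, the loss and the efficiency $\eta=E/(E+E_{\rm inj})$ defined in [1] satisfy*

$$W(d)\ge\frac{(E+L)^2}{2(L-1)^2},\qquad \eta\le\frac{(L-1)^2}{L^2+1}.\tag{11}$$

*Proof.* Inequality (8) reads $E+L\le(L-1)d$, and $W(d)=d^2/2$. The second bound follows from $E_{\rm inj}\ge W(d)$ and $(E+L)^2\ge4EL$. ∎

*Remark.* Theorem 1 below shows that the two-mass robot with $\nu=0$ attains the first bound for every $E$, and the second at $E=L$.

### B. Exact Limits for the Two-Mass Robot

Throughout this subsection, $F$ is hardening. Define

$$B(d)=\beta(F(d))-d.$$

If $d\ge0$ and $B(d)\ge0$, then $d>0$ and $F(d)>1$.

**Lemma 2.** *Every hop of the two-mass robot satisfies $E'\le B(d)$.*

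*Proof.* For $\nu=0$ this is (8). Let $\nu>0$, and keep the notation of Proposition 1. At $t_1$ the foot depth is maximal, so $\dot x=0$ and $\dot s=-w$, where $w=\sqrt{2K_1}=T-t_1$. Afterward, $\ddot s\le(Q+\nu)/\nu$. Requiring $s\ge0$ at the time $t_1+\nu w/(Q+\nu)<T$ gives

$$s_1\ge\frac{\nu K_1}{Q+\nu}.$$

Substituting this in (10) yields $K_1\le(Q+\nu)\beta(F(d))/Q$. Therefore

$$E'=K_1-s_1-d\le \frac{QK_1}{Q+\nu}-d\le B(d).\qquad\blacksquare$$

We next identify the best landing. Let $\nu>0$. Any foot motion that satisfies $\nu\ddot x\ge-Q-F(x)$, stays in $x\le d$, and ends at rest obeys

$$\dot x\le V(x):=\Big(\frac2\nu\int_x^d(F(z)+Q)\,dz\Big)^{1/2}.\tag{12}$$

To see this, apply the work-energy theorem from any time with $\dot x>0$ to the next zero of $\dot x$.

Fix $d<d_R$ with $F(d)>1$. The *reference landing* falls to a depth $a$, brakes so that the foot stops at $d$, and then applies the load $F(d)$ until the COM stops. By (6), $a$ solves

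$$\nu(E+a)+(1-\nu)W(a)+Qa=W(d)+Qd.$$

The left side is strictly increasing in $a$. Its values at $a=-E$ and $a=d$ show that there is a unique solution in $(-E,d]$. It may be negative, in which case braking starts in flight.

Let $\Theta(x)=\int_x^d dz/V(z)$. Braking starts at the speed $w=\sqrt{2R(a)}$ and lasts for the time $\tau=\Theta(a)$. During it, $\ddot h-\nu\ddot x=1+Q$. The compression never decreases, and its final value is

$$\Sigma(d)=(1-\nu)(a-d+w\tau)+\frac{(1+Q)\tau^2}{2}+\frac{\big((1-\nu)w+(1+Q)\tau\big)^2}{2(F(d)-1)}.\tag{13}$$

For $\nu=0$, take $a=d$ and $\tau=0$, so that $\Sigma(d)=R(d)/(F(d)-1)$. For $d\ge d_R$, set $\Sigma(d)=0$. The function $\Sigma$ is continuous on $\{F>1\}$. For $\nu>0$, this follows by dominated convergence from $V(d-u)\ge\sqrt{2Qu/\nu}$ and from $a\to d_R$ as $d\to d_R$.

**Lemma 3.** *Let $\nu>0$, $d<d_R$, and $F(d)>1$. Suppose that $h$ and $x$ have Lipschitz derivatives on $[0,T]$, $T>0$, that $h(0)=-E$ and $\dot h(0)=\dot h(T)=\dot x(T)=0$, and that*

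$$\ddot h\ge1-F(x),\quad \nu\ddot x\ge-Q-F(x),\quad x\le\min(h,d),\quad h\le d+L.$$

*Then $\Sigma(d)\le L$.*

*Proof.* Denote the reference landing by $(\bar h,\bar x)$. Since $F(x)\le F(h)$, the COM begins by descending, with $K\ge R(h)$. It therefore reaches $h=a$ with speed at least $w$. Shift time so that both motions reach this point at $t=0$. Then $x(0)\le a=\bar x(0)$.

By (12), $\frac{d}{dt}\Theta(x)\ge-1$ while $x<d$, whereas $\frac{d}{dt}\Theta(\bar x)=-1$ while $\bar x<d$. As $\Theta$ is decreasing, $x\le\bar x$ until $\bar x$ reaches $d$. The same inequality holds trivially afterward. Hence

$$\ddot h\ge1-F(x)\ge1-F(\bar x)=\ddot{\bar h},$$

so $\dot h\ge\dot{\bar h}$ and $h\ge\bar h$ while both motions are defined. The given motion ends with $\dot h=0$, so the reference COM stops no later. At that instant, $d+\Sigma(d)=\bar h\le h\le d+L$. ∎

**Theorem 1.** *On hardening ground, the two-mass robot can hop from $E$ to $E'$ with crater depth $d\ge0$ if and only if*

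$$E'\le B(d)\quad\text{and}\quad\Sigma(d)\le L.\tag{14}$$

*If such depths exist, there is a smallest one, $D(E,E')$, and the least loss over all controllers is $W(D(E,E'))$. If $E\le E'$, the second condition follows from the first, so $D(E,E')$ is the smallest positive root of $B(d)=E'$.*

*Proof.* Necessity follows from Lemmas 2 and 3, with (9) in place of Lemma 3 when $\nu=0$.

Suppose that (14) holds. If $d<d_R$, perform the reference landing and crouch. If $d\ge d_R$, fall to rest, crouch, and tamp. The depth at which immediate braking would stop the foot varies continuously, by (6). By Lemma 1, we may therefore end the tamping so that the foot stops exactly at $d$. In both cases, push with the load $P\in(1,F(d)]$ that solves $\beta(P)=E'+d$.

The conditions (14) define a closed set of depths, so a smallest one exists. It minimizes $W$.

Finally, suppose that $E\le B(d)$ and $d<d_R$. If $\nu>0$, reverse in time the push from depth $d$ to the apex $E$. The reversed motion satisfies the inequalities of Lemma 3, so $\Sigma(d)\le L$. If $\nu=0$, then $R(d)\le E+d\le L(F(d)-1)$ gives the same conclusion. ∎

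## IV. Hopping on Unknown Terrain

The reference landing uses the yield curve below the current position of the foot. We now determine how much is lost without that information.

### A. The Threshold Controller

Given a target $E^*$, the *threshold controller* monitors the condition

$$\beta(f)\ge E^*+x\qquad\text{and}\qquad f\ge1+\frac{\max(\dot h,0)^2}{2L}.\tag{15}$$

Here $f$ is the force measured while the foot advances, or its limit at the instant the foot stops. The first inequality says that the ground can launch the robot to $E^*$. The second says that it can stop the robot within one stroke. The controller has three steps.

1. Fall until (15) holds. If the robot comes to rest first, crouch and then tamp until (15) holds.
2. Brake and crouch. Let $d$ be the depth reached.
3. Push with the largest load $P\le F(d)$ for which $\beta(P)\le E^*+d$.

The value $F(d)$ is measured as the foot stops, and $\hat K$ is measured before any tamp. The controller is therefore terrain-blind.

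**Theorem 2.** *Let $F$ be hardening, and suppose that the two-mass robot can hop from $E$ to $E^*$. Put*

$$\delta=\frac{\nu\hat K}{Q+1+E^*/L},$$

*and assume $\delta\le E^*$. Then the threshold controller completes a hop whose crater depth $d$ and apex $E'$ satisfy*

$$W(d)-W(D(E,E^*))\le\nu\hat K,\qquad 0\le E^*-E'\le\delta.\tag{16}$$

*Moreover, $E'=E^*$ whenever $B(d)\ge E^*$.*

*Proof.* During the fall, $K=R(x)$. During tamping, the foot advances only while $\dot h\le0$, $F(x)>1$, and $R(x)\le0$. In both phases, (15) is therefore equivalent to

$$B(x)\ge E^*\quad\text{and}\quad R(x)\le L(F(x)-1).$$

By Lemma 2 and (9), these inequalities hold at $x=D(E,E^*)$. By Lemma 1, condition (15) is first met after a finite time, at a depth $b\le D(E,E^*)$. Since it requires $f\ge1$, we have $b>0$. Its first inequality then gives $F(b)>1+E^*/L$.

We check that the crouch is feasible. If (15) is met during a tamp, this is Lemma 1. If it is met during the fall, then $s$ does not decrease and $f\ge F(b)$ during braking. When the foot stops,

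$$0\le K\le R(b)-(F(b)-1)(h-b)\le(F(b)-1)(L-s).$$

Thus $s\le L$ throughout, and the crouch can be completed.

At depth $b$, the kinetic energy of the foot is at most $\nu\hat K$. By (6),

$$W(d)-W(b)+Q(d-b)\le\nu\hat K.$$

This gives the first bound in (16). It also gives $d-b\le\nu\hat K/(Q+F(b))\le\delta$.

By (7), the push reaches $E'=\min\{E^*,B(d)\}$. Since $F$ and $\beta$ are nondecreasing,

$$B(d)\ge B(b)-(d-b)\ge E^*-\delta\ge0.\qquad\blacksquare$$

*Remark.* Errors do not accumulate. For $E\le E^*$, Theorem 1 gives $D(E,E^*)=D(E^*,E^*)$, and $\hat K$ increases with $E$. Suppose that every foothold satisfies the hypotheses of Theorem 2 with $E=E^*$. Then, starting from any $E\le E^*$, the bounds (16) hold on every hop, however the yield curve changes.

*Remark.* An upper limit $p\le P_{\max}$ changes neither the least loss nor (16), provided $P_{\max}\ge F(D(E,E^*))+\nu$. The optimal hop never exceeds this load. For the threshold controller, cap $P$ at $P_{\max}$ in the crouch and the push. The proof of (16) needs only that the load $F(b)$ is available in these two maneuvers.

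### B. The Price of Not Knowing the Ground

A different blind controller might slow its foot early, probe the ground, or accept more height error in exchange for less loss. The next theorem shows that none of these strategies improves either worst-case bound to leading order.

**Theorem 3.** *Fix $L,Q>0$, $E=E^*>0$, and $\varepsilon>0$. For all sufficiently small $\nu>0$, and for every terrain-blind controller, there are hardening yield curves $G_1$ and $G_2$, each admitting a hop from $E$ to $E$, such that:*

1. *on $G_1$, the controller fails to hop or $W(d)-W(D(E,E))\ge(1-\varepsilon)\nu\hat K$;*
2. *on $G_2$, the controller fails to hop or $E^*-E'\ge(1-\varepsilon)\delta$.*

The proof, in Appendix B, places the bearing layer beneath a weak layer of unknown thickness. A foot that crosses the weak layer slowly wastes stroke. A foot that crosses it quickly cannot stop in time.

### C. Negligible Foot Mass

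When $\nu=0$, both error terms in (16) vanish.

**Corollary 2.** *Let $\nu=0$ and let the ground be hardening.*

1. *If any single-foot robot of stroke $L$ can hop from $E$ to $E^*$, the threshold controller does so exactly, with no greater loss.*
2. *If $LF(x)-x$ is unbounded above on $[0,\infty)$ at every foothold, the hop-to-hop map of the threshold controller is the constant map $E\mapsto E^*$ on $[0,\infty)$.*
3. *If all footholds have the same yield curve and any single-foot robot of stroke $L$ can go from $E$ to $E^*$ by a sequence of hops, the threshold controller can do so in two hops, with intermediate target $0$.*

*Proof.* For $\nu=0$, conditions (14) are exactly (8) and (9). Statement 1 therefore follows from Proposition 1 and Theorems 1 and 2.

Under the hypothesis of statement 2, some $d\ge d_R$ satisfies $B(d)\ge E^*$, so every hop is feasible.

For statement 3, observe that (8) and (9) remain true when $E$ or $E'$ is lowered. The first hop of the sequence thus shows that $E\to0$ is feasible, and the last shows that $0\to E^*$ is feasible. ∎

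Statement 3 parallels the two-step recovery observed for walking on rigid ground [17].

Natural ground can also weaken with depth, as it does beneath a crust. For holding or gaining height, this makes no difference.

**Theorem 4.** *Let $\nu=0$, $0\le E\le E^*$, and $E^*>0$. For an arbitrary yield curve $F$, put*

$$b=\min\{x\ge0:\ F(x)=1+(E^*+x)/L\}.\tag{17}$$

*If the set is empty, no single-foot robot of stroke $L$ can hop to $E^*$. Otherwise, every such hop loses at least $W(b)$. One terrain-blind controller hops from $E$ to $E^*$ with loss exactly $W(b)$ on every yield curve for which $b$ exists.*

*Proof.* By (8), any hop to $E^*$ has a depth $z\in[0,d]$ with $L(F(z)-1)\ge E^*+z$. By continuity, $b$ exists and $b\le d$. This proves the lower bound.

To attain it, advance the foot until $f=1+(E^*+x)/L$, stop it, crouch, and push with that load. To advance the foot, put $\kappa=\min\{L/2,E^*/6\}$ and fall, with the following exception. Whenever $x\ge0$, $s=0$, and $K\le\kappa$, perform a *jab*: hold the foot still and unloaded until $s=\kappa$, and then return $s$ to zero at a constant rate.

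When the leg starts to extend, $\kappa\le K\le2\kappa$. Before depth $b$, we have $0\le f<1+(E^*+x)/L$. The extension can therefore be made fast enough, using only $x$, $E^*$, and $L$, that the COM keeps descending with $K\le3\kappa$. Each completed jab advances the foot by at least $\kappa$, and $K>\kappa$ between jabs. The foot thus reaches $b$ in finite time.

If it arrives during a fall, then $s=0$ and $K\le E+b\le L(F(b)-1)$, because the COM has never risen. If it arrives during a jab, then $s\le L/2$ and

$$K\le E^*/2\le(F(b)-1)(L-s).$$

In both cases the crouch is feasible, and the push reaches $E^*$ by (7). ∎

*Remark.* The assumptions of hardening and of $E\le E^*$ cannot both be dropped. Take $\nu=0$, $L=1$, $E=17$, and $E^*=1$. Consider two yield curves, each vanishing except for two triangular spikes of small width $\epsilon$. Both have a spike of height 10 on $[0,\epsilon]$. The first has another of height 10 on $[1,1+\epsilon]$, and the second has one of height 19 on $[\epsilon,2\epsilon]$.

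An informed robot can hop on the first curve by using its stroke on each spike in turn. It can hop on the second by saving its stroke for the stronger spike. For a blind robot, let $\sigma$ be the COM depth when the foot first passes $\epsilon$. Stopping on the first curve requires $10\sigma+10\ge19-O(\epsilon)$. Stopping on the second requires $10\sigma+19(1-\sigma)\ge18-O(\epsilon)$. These inequalities are incompatible for small $\epsilon$.

### D. Planar Running

Now let a point mass run in a vertical plane on a massless leg that transmits force only along its axis. The foot sinks vertically according to (2) and does not slip. The height of the mass above the foot is $Z+L-s$, with $Z>0$, and we place no limit on horizontal reach. The vertical motion still obeys (3). The horizontal offset $y$ of the mass from the foot obeys

$$\ddot y=\frac{f}{Z+L-s}\,y.\tag{18}$$

The foot must now be placed before the ground is felt. The resulting speed error can be removed by pausing at the bottom of the stance, which does no work on the ground.

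**Theorem 5.** *Fix an apex height $E>0$ and a depth $\bar d>0$. Put $\bar P=1+(E+\bar d)/L$ and $K_0=E-\bar d(\bar P-1)$, and assume*

$$\bar P\,(\bar d+2L)^2<2ZK_0.\tag{19}$$

*There are a constant $\lambda\in(0,1)$ and a terrain-blind controller for this runner with the following property. Let $F$ be any yield curve for which (17), with $E^*=E$, gives $b\le\bar d$. From apex height $E$ and any forward speed $v>0$, the runner reaches height $E$ and any commanded speed $v'\ge\lambda v$ exactly, in one step. Its loss is $W(b)$, the least possible for a single-foot robot of stroke $L$.*

The proof is in Appendix C. It follows that any positive target speed is reached in finitely many steps and then held exactly, on every sequence of such footholds. For example, (19) holds for $Z=0.85$, $L=0.15$, $E=0.3$, and $\bar d=0.03$.

## V. Discussion

### A. Tradeoffs between Efficiency and Agility

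One-hop convergence alone is easy to obtain by adjusting the injected energy on each hop. Corollary 2 says more: with a massless foot on hardening ground, one-hop convergence is compatible with the least possible loss and the largest possible set of feasible hops, without a terrain model. With a light foot, Theorems 2 and 3 show that a single controller minimizes both worst-case errors to leading order.

The gain can be large. The locally deadbeat gait labeled B in [1] has $E=10$, compresses its leg by $26.8$, and loses $27.48$ per hop, for an efficiency of $0.27$. With $\nu=0$ and $L=26.8$ on the same ground, the threshold controller is deadbeat from every initial height. Its steady gait loses $1.02$ per hop, for an efficiency of $0.91$.

### B. Implications for Design and Terrain Estimation

Part of this gain comes from replacing the linear spring with a constant force. Suppose that a massless-foot robot on linear ground pushes off from rest at compression $s_0\le L$, with a static foot and a linear spring that is unloaded at liftoff. The spring does work at most $s_0d/2$, so $E'\le s_0(d/2-1)-d$. A hop then requires $L>2$ and

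$$d\ge\frac{2(E'+L)}{L-2}.$$

In a steady gait, such a robot loses more than four times the minimum (11) for the same height and stroke.

Theorems 2 and 3 also put a value on terrain estimation. Under the hypotheses of Theorem 2, even perfect advance knowledge of a foothold saves no more than the kinetic energy of the foot. Terrain knowledge remains useful for choosing footholds, for deciding whether a target is feasible, and for shedding height on crusted ground.

### C. Scope of the Results

As in [1], we neglect drag and added mass and count no actuator losses. Drag and added mass can distort the force measured during impact [4], [8], so an implementation of (15) would need to compensate for them. We also assume that sensing and switching are exact and instantaneous, and we report no experiments. Theorem 3 is a worst-case statement over hardening yield curves. A controller that knows the ground is exactly linear may do better.

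## VI. Conclusion

We have determined the feasible hops and the least ground loss of a two-mass hopper with stroke and pull limits on every hardening, rate-independent ground. A threshold rule that uses no terrain model comes within the kinetic energy of the foot of that optimum, for every feasible target no smaller than its height-error bound. For steady hopping with a light foot, this gap is asymptotically unavoidable in the worst case. For a massless foot it vanishes, together with the tradeoff among efficiency, agility, and robustness. Natural next problems are to find the corresponding price on rate-dependent substrates and in running with slip.

## Appendix

### A. Proof of Lemma 1

While the foot advances, $f=F(x)>1$. The driving phase therefore lasts at most $j$, so $\dot x\le j$ and $\dot x^2/2\le\hat K$. The momentum of the foot is at most $\nu j$. Hence braking lasts at most $j$ and adds a ground impulse of at most $j$.

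Over both phases, the foot descends by at most $2j^2$. The COM moves upward at speed at most $2j$ and rises by at most $4j^2$. Thus $s\le L$ throughout, and when the foot stops,

$$s\ge L-6j^2\ge2j^2\ge K.$$

The crouch is therefore feasible. These estimates also hold if driving ends early.

A complete driving phase that stays in $x\le z$ lasts at least $j/F(z)$ and advances the foot by at least $j^2/(2F(z)^2)$. Finitely many tamps therefore carry the foot past $z$. ∎

### B. Proof of Theorem 3

All asymptotic estimates are for $\nu\to0$ and are uniform over controllers. Put $H_0=\nu^{1/2}$. For $H\in[0,H_0]$, define $P_H$ by $\beta(P_H)=E+H+\nu^2$. This is possible for small $\nu$, and $P_H\to1+E/L$ uniformly in $H$.

We use two families of hardening curves, both vanishing for $x\le H$:

- $F_H$ rises linearly to $P_H$ at depth $H+\nu^2$ and is constant below that depth.
- $\tilde F_H(x)=\nu^{-3}(x-H)$ for $x\ge H$.

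Both curves reach $P_H$ by depth $H+\nu^2$. By Theorem 1, both admit a hop from $E$ to $E$, with $D(E,E)\le H+\nu^2$. On $\tilde F_H$, the least loss is at most $P_H^2\nu^3/2$. On both curves, $\hat K=E+o(1)$.

On $F_H$, Lemma 2 shows that every hop satisfies

$$E-E'\ge d-H-\nu^2.\tag{20}$$

When the right side is positive, it is also a lower bound on the excess loss, because $P_H>1$.

Run the controller on $F_{H_0}$. If it fails to hop, take $G_1=G_2=F_{H_0}$. Otherwise the foot reaches $H_0$ for the first time at some $t_1$. Until then $f=0$, so the COM descends with $K=E+h$. There are two cases.

*Case 1: $s(t_1)\ge\nu^{3/4}$.* The ground force never exceeds $P_{H_0}$, and the COM must stop by depth $d+L$. Therefore

$$d+L\ge H_0+\nu^{3/4}+\frac{E+H_0}{P_{H_0}-1}.$$

By (7), the last term equals

$$\frac{LQ}{Q+\nu P_{H_0}}-\frac{\nu^2}{P_{H_0}-1}=L-O(\nu).$$

By (20), the height error and the excess loss are both at least $\nu^{3/4}-O(\nu)$. Since $\nu\hat K$ and $\delta$ are $O(\nu)$, we may again take $G_1=G_2=F_{H_0}$.

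*Case 2: $s(t_1)<\nu^{3/4}$.* When the foot first reaches the surface, $h\ge0$. From then until $t_1$, the COM moves at speed at least $\sqrt{2E}$ and covers at most $H_0+\nu^{3/4}$. Meanwhile, the Lipschitz function $r$ increases from $0$ to $H_0$. Hence there is a time $t\le t_1$ at which $x=r$ and

$$\dot x=\dot r\ge w:=\frac{\sqrt{2E}}{1+\nu^{1/4}}.$$

Put $H=x(t)$. Because the controller is terrain-blind, its motions on $F_H$ and $\tilde F_H$ agree with this motion up to time $t$. If it completes a hop on either curve, (12) gives

$$W(d)+Q(d-H)\ge\tfrac12\nu w^2=(1-o(1))\nu E.\tag{21}$$

On $\tilde F_H$, we have $d-H=\sqrt{2\nu^3W(d)}$. Either $W(d)\ge\nu E$, or $Q(d-H)=O(\nu^2)$. In both cases, $W(d)\ge(1-o(1))\nu E$. The least loss is $O(\nu^3)$, so we may take $G_1=\tilde F_H$.

On $F_H$, we have $W(d)\le P_H(d-H)$. Then (20) and (21) give

$$E-E'\ge(1-o(1))\frac{\nu E}{Q+1+E/L}=(1-o(1))\,\delta,$$

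so we may take $G_2=F_H$. ∎

### C. Proof of Theorem 5

*1) Vertical Motion:* Condition (19) implies $K_0>0$. On $[0,b]$ we have $F\le\bar P$, so $R\ge K_0$ and an uninterrupted fall reaches $b$. Stop the foot there and crouch with the constant load $P_c=1+R(b)/L$. Writing $P=F(b)$, we have $1<P_c\le P\le\bar P$.

Next pause at $s=L$ with $f=1$, and then push with the load $P$. For every duration of the pause, the next apex is $E$ and the loss is $W(b)$. This loss is minimal by Theorem 4.

The time from touchdown to the end of the crouch is at most

$$\bar t=\frac{\bar d+2L}{\sqrt{2K_0}}<\tau_0:=\sqrt{Z/\bar P},$$

where the inequality is (19).

*2) Foot Placement:* Place the foot so that $y=-\tau_0v$ at touchdown. Put $\rho=-y/\dot y$ and $q=f/(Z+L-s)\in[0,\tau_0^{-2}]$. By (18),

$$\dot\rho=-1+q\rho^2,\qquad \frac{d}{dt}\log\dot y=-q\rho,\qquad\rho(0)=\tau_0.$$

By comparison, $\tau_0-t\le\rho\le\tau_0$ until the end of the crouch. Thus $\dot y$ stays positive and does not increase. At the bottom, $(y,\dot y)=(-\rho_1v_1,v_1)$, with $v_1>0$ and $\tau_0-\bar t\le\rho_1\le\tau_0$.

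*3) Exit Speed without a Pause:* A push with load $P$ maps a horizontal state $(y,\dot y)$ at the bottom to the exit speed $\gamma(P)y+g(P)\dot y$. The functions $\gamma$ and $g$ are positive and continuous for $P>1$.

During the push, the substitution $u=t\sqrt{(P-1)/(2Z)}$ turns (18) into

$$(1+u^2)\,y_{uu}=\frac{2P}{P-1}\,y,\qquad0\le u\le\sqrt{L/Z}.$$

The interval is independent of $P$, and $g(P)$ is the final slope of the solution with $y(0)=0$ and $y_u(0)=1$. Picard iteration expresses this slope as a power series in $2P/(P-1)$ with positive coefficients. Hence $g$ is decreasing in $P$.

The crouch is the time reverse of a push with load $P_c$. The forward speed at its start is therefore $\gamma(P_c)\rho_1v_1+g(P_c)v_1\ge g(P)v_1$. This speed is at most $v$, so $g(P)v_1\le v$. With no pause, the exit speed is

$$g(P)v_1\Big(1-\rho_1\frac{\gamma(P)}{g(P)}\Big)\le\lambda v,$$

where

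$$\lambda=\max\Big\{\tfrac12,\ 1-(\tau_0-\bar t)\min_{[1+E/L,\,\bar P]}\frac{\gamma}{g}\Big\}<1.$$

*4) Duration of the Pause:* During the pause, $\ddot y=y/Z$. The growing mode has a positive coefficient, because $\rho_1\le\tau_0<\sqrt Z$ gives

$$\dot y+\frac{y}{\sqrt Z}=v_1\Big(1-\frac{\rho_1}{\sqrt Z}\Big)>0$$

at the start of the pause. Thus $y$ and $\dot y$ tend to $+\infty$. The predicted exit speed $\gamma(P)y+g(P)\dot y$ therefore varies continuously from a value at most $\lambda v$ to $+\infty$. End the pause when it first equals $v'$. This rule uses only the measured state and the measured force $P$, so the controller is terrain-blind. ∎
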